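# Asymmetric Codebooks under Oracle Attacks: The Capacity of Stateless Robust Hashing against Polynomial-Time Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Communication with asymmetric codebooks is studied when the channel is an attacker who may query the decoder before choosing the channel output. The alphabets are finite, the attacker obeys an additive distortion constraint, and the decoder may be secret and randomized but keeps no state between queries. For i.i.d. codewords and a memoryless codebook perturbation, the capacity against polynomial-time attackers is shown to be $\min_{p(y|u,x)} I(U;Y)$, where the minimum is over the channels that meet the distortion constraint. This is also the capacity against a computationally unbounded attacker who is handed the decoder's copy of the transmitted codeword. A single-letter capacity is derived as well for arbitrary codebooks and hashing algorithms under an equivocation constraint. Both converses follow from an algorithmic form of the asymptotic isoperimetric theorem for finite product spaces, which attains the exact exponents using only membership queries. The degree of its running time depends on the accuracy. In the binary symmetric case, the capacity is $1-h(p_1*p_2)$ against $o(n^2)$ queries and $1-h(\min\{p_1+p_2,1/2\})$ against polynomial time.

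## I. Introduction

In robust signal hashing, a content owner gives a search agent hash values of a collection of signals. The agent should recognize distorted copies of the signals without learning the signals themselves. Altuğ, Mıhçak, Özyeşil and Monga [1] modeled this as communication with *asymmetric codebooks*: the signals form the encoder's codebook, the hash values form the decoder's codebook, and the pirate is a channel. When all components are memoryless, the largest reliable rate is $I(U;Y)$, where $U$ is a hash symbol and $Y$ is a channel output.

A pirate, however, can submit trial copies to the detector and adapt to its answers. The designer may respond with secret keys, randomized decisions or cryptography. We ask how many signals can be identified in this situation, and whether the best such defense gains any rate from the pirate's limited computing power. We determine the capacity and show that, for stateless decoders, the gain is zero.

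Next, we relate the problem to earlier work. The rate $I(U;Y)$ also appears in biometric identification [2]. Storage constraints [3], statistical models of content identification [4] and hidden Markov systems [5] have been treated, but in these models the channel has no access to the decoder. Attacks that do have such access are known in watermarking as sensitivity attacks [6], [7]. For linear sketches, polynomial attacks were found in [8] and nearly optimal quadratic ones in [9], [10]. Those results rely on linearity and do not determine capacities. Cryptographic defenses are studied in [11].

The closest results come from two other directions. The first is isoperimetry. Harper [15] on the binary cube, and Ahlswede, Yang and Zhang [16], [17] asymptotically on finite product spaces, determined how many points can lie deep inside a set of given size. Their theorems show that a nearby exterior point exists, but not how to find it. The second is computational concentration of measure [12]–[14], which moves a typical point into a large set by membership queries. The algorithm of [13] handles all but a fraction $\delta$ of the starting points, with a time bound polynomial in $1/\delta$. Our starting point lies in an exponentially small decoding region, so we need $\delta$ to be exponentially small, and with the exact exponent. To our knowledge, no earlier algorithm provides this.

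**Main Results:** We assume that

(i) the alphabets are finite and the distortion measure is additive;

(ii) the attacker knows the transmitted message and codeword, but not the other codewords;

(iii) the decoder keeps no state between queries.

The results are then the following.

(i) We find the capacity of the codes of [1] against polynomial-time attackers, with a strong converse, and against attackers with $o(n^2)$ queries (Theorem 3.1).

(ii) We find the capacity against polynomial-time attackers when the codebook and the hashing algorithm are arbitrary, subject to constraints on equivocation and codeword type (Theorem 3.2). This removes, for such attackers, the i.i.d. and memoryless restrictions of [1].

(iii) We give a polynomial-time algorithm that attains the asymptotic isoperimetric bound to any fixed accuracy (Theorem 3.3).

Section II states the problem and Section III the results. Section III-A proves achievability, Section III-B the isoperimetric theorem and Section III-C the converses. Section III-D treats the binary symmetric case, and Section IV concludes.

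## II. Notation and Problem Statement

### A. Notation

Sequences are written in boldface, and $\mathbf x_J$ is the restriction of $\mathbf x$ to the positions in $J$. Logarithms are base 2, $h$ is the binary entropy function, and $a*b=a(1-b)+b(1-a)$. Distances between distributions are in total variation. We use the standard facts about types [20]. The symbol $\zeta(t)$ denotes a function, not always the same, that depends only on the alphabets and tends to $0$ with $t$.

The distortion measure is $\rho:\mathcal X\times\mathcal Y\to[0,1]$, with $\rho(\mathbf x,\mathbf y)=\sum_j\rho(x_j,y_j)$. Every $x$ has a symbol $y_0(x)$ with $\rho(x,y_0(x))=0$. We write $m=|\mathcal X|\ge2$ and fix a distortion level $\Delta>0$. Running time counts arithmetic operations, random draws and queries.

### B. Problem Statement

*Definition 2.1:* A $(2^{nR},n)$ *asymmetric code* consists of

(i) a random encoder codebook $\mathcal C_X=(\mathbf X(1),\dots,\mathbf X(2^{nR}))$ with codewords in $\mathcal X^n$;

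(ii) a finite-valued decoder codebook $\mathcal C_U$, jointly distributed with $\mathcal C_X$ in any way;

(iii) a decoder that maps $\mathcal C_U$ and $\mathbf y\in\mathcal Y^n$ to a message or to $0$, using fresh randomness at each call.

The code is *i.i.d. with law $P_{UX}$* if $\mathcal C_U=(\mathbf U(w))_w$ and all pairs $(U_j(w),X_j(w))$ are independent with law $P_{UX}$.

*Definition 2.2:* The message $W$ is uniform and independent of the codebooks. An *attacker* receives $W$ and $\mathbf X(W)$, calls the decoder adaptively on sequences of its choice, and outputs $\mathbf Y$ with $\rho(\mathbf X(W),\mathbf Y)\le n\Delta$. The error probability $P_e^{(n)}$ is the probability that a further call on $\mathbf Y$ does not return $W$. For an i.i.d. code, an *informed* attacker also receives $\mathbf U(W)$, has unlimited computing power, and makes $2^{o(n)}$ queries.

*Definition 2.3:* For given classes of codes and attackers, $R$ is *achievable* if some sequence of codes has $P_e^{(n)}\to0$ against every attacker in the class. The *capacity* is the supremum of the achievable rates.

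*Definition 2.4:* Let $\mathcal P$ be a closed set of distributions on $\mathcal X$, and let $0<E\le\max_{P\in\mathcal P}H(P)$. A sequence of codes is *$(\mathcal P,E)$-private* if the distance from the type of $\mathbf X(W)$ to $\mathcal P$ tends to $0$ in probability, and

$$H(\mathbf X(W)\mid\mathcal C_U,W)\ge nE. \tag{1}$$

*Remark 2.1:*

(i) Secret keys are part of $\mathcal C_U$, and the decoder need not be efficient.

(ii) Suppose the content is i.i.d. with law $P$, and the agent stores $nR_h$ bits per item together with keys independent of the content. Then (1) holds with $E=H(P)-R_h$, even if the items are hashed jointly.

## III. Capacity under Oracle Attacks

Define

$$\Psi(P_{UX},\Delta)=\min_{p(y|u,x):\ \mathbb E\rho(X,Y)\le\Delta}I(U;Y). \tag{2}$$

Let $\Psi_0(P_{UX},\Delta)$ be the same minimum over channels $p(y|x)$, that is, under the Markov condition $U\leftrightarrow X\leftrightarrow Y$ of [1].

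*Theorem 3.1:* Consider i.i.d. codes with law $P_{UX}$.

(a) The capacity against polynomial-time attackers and the capacity against informed attackers both equal $\Psi(P_{UX},\Delta)$. At each larger rate, a single polynomial-time attacker forces $P_e^{(n)}\to1$ for every sequence of decoders.

(b) The capacity against attackers with $o(n^2)$ queries and unlimited computing power is $\Psi_0(P_{UX},\Delta)$.

*Theorem 3.2:* The capacity of $(\mathcal P,E)$-private codes against polynomial-time attackers is

$$C=\sup\{\Psi(P_{UX},\Delta):\ P_X\in\mathcal P,\ H(X|U)\ge E\}, \tag{3}$$

where $U$ ranges over finite random variables. Rates below $C$ are achieved by i.i.d. codes, even against informed attackers.

The converses rest on the next theorem, which does not refer to codes.

*Theorem 3.3:* (Algorithmic Isoperimetry) Fix $D\ge0$ and $\epsilon>0$. There is a randomized algorithm, running in time polynomial in $n$, with the following properties. Given $\mathbf x\in\mathcal X^n$ and a membership oracle for $B\subseteq\mathcal Y^n$, it either fails or returns $\mathbf y\notin B$ with $\rho(\mathbf x,\mathbf y)\le n(D+\epsilon)$. Call $\mathbf x$ *trapped* if the algorithm fails with probability at least $1/4$.

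Let $\mathcal V$ be a finite set and let $n$ exceed a threshold that does not depend on $B$. Let $\mathbf v\in\mathcal V^n$, and let $A$ be any nonempty set of trapped sequences that have the same joint type $P_{VX}$ with $\mathbf v$. Then $P_{VX}$ extends to a law $P_{UX}$, with $U$ finite and $V$ a function of $U$, such that

(i) $H(X|U)\ge\frac1n\log|A|-\epsilon$;

(ii) for every $p(y|u,x)$ with $\mathbb E\rho(X,Y)\le D$, the set $B$ contains at least $2^{n(H(Y|U)-\epsilon)}$ sequences whose type is within $\epsilon$ of $P_Y$.

*Remark 3.1:* If "trapped" is replaced by "the whole distortion ball around $\mathbf x$ lies in $B$," this is essentially the bound of [16], [17]. It is attained when $A$ is a conditional type class and $B$ is its distortion neighborhood. Thus exhaustive search has no better worst-case exponents.

### A. Achievability

Take an i.i.d. code with law $P_{UX}$. Let $\mathcal R$ be the compact set of laws $P_{UY}$ produced by the channels in (2). Fix $\eta>0$, and let $d_w(\mathbf y)$ be the distance from the joint type of $(\mathbf U(w),\mathbf y)$ to $\mathcal R$. The decoder flags each $w$ independently with probability $\cos^2\phi_w$, where

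$$\phi_w=\tfrac\pi2\min\{1,\ (d_w(\mathbf y)/\eta-1)^+\}.$$

It returns the flagged message if there is exactly one, and $0$ otherwise. Softening the threshold in this way goes back to [7].

For fixed $\mathbf y$ and $w$, the method of types gives

$$\Pr[d_w(\mathbf y)<2\eta]\le(n+1)^{|\mathcal U||\mathcal Y|}\,2^{-n(\Psi-\zeta(\eta))}.$$

Let the attacker first interact with a decoder that examines only row $W$. Its queries and its output are then independent of the other rows. If $R<\Psi-\zeta(\eta)$, a union bound shows that, with probability $1-o(1)$, none of these $2^{o(n)}$ sequences could flag another row. We may therefore work with the one-row decoder.

The joint type of $(\mathbf U(W),\mathbf X(W))$ tends to $P_{UX}$ in probability, and $\mathbf Y$ meets the distortion constraint. By compactness, $d_W(\mathbf Y)\to0$ in probability, whatever the attacker knows. Hence $P_e^{(n)}\to0$. This proves achievability in Theorem 3.1(a). It also proves achievability in Theorem 3.2, since the left side of (1) equals $nH(X|U)$.

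For Theorem 3.1(b), define $\mathcal R$ by the channels $p(y|x)$ instead. Only the claim $d_W(\mathbf Y)\to0$ needs a new proof, for which we use a stability argument of the kind found in adaptive data analysis [19]. Fix $W$ and drop it from the notation. Let $Z$ consist of the attacker's coins and the $Q=o(n^2)$ answers.

Changing one symbol of $\mathbf U$ changes $\phi_W$ by at most $\pi/(2\eta n)$. The Bhattacharyya coefficient between the two resulting laws of $Z$ is therefore at least $\cos^Q(\pi/(2\eta n))$, which tends to $1$. Since the $U_j$ are independent given $\mathbf X$,

$$I(\mathbf U;Z|\mathbf X)\le\sum_jI\big(U_j;Z\mid\mathbf X,(U_i)_{i\ne j}\big)=o(n).$$

Fix $\delta>0$. Consider the event that the joint type of $(\mathbf X,\mathbf Y,\mathbf U)$ is farther than $\delta$ from the product of the type of $(\mathbf X,\mathbf Y)$ and $p(u|x)$. If $\mathbf U$ and $Z$ were independent given $\mathbf X$, its probability would be at most $2^{-cn}$ for some $c>0$. By data processing for divergence, its actual probability is at most $(I(\mathbf U;Z|\mathbf X)+1)/(cn)=o(1)$. Compactness again gives $d_W(\mathbf Y)\to0$. ■

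### B. Algorithmic Isoperimetry

We now prove Theorem 3.3. The algorithm tries to alter a few symbols of $\mathbf x$ so that the result behaves like a random sequence. When this fails, the failure yields a predictor for symbols that were withheld from the attempt, and the algorithm recurses with that predictor. Steering by estimated conditional probabilities comes from [12], [13], and refinement until no predictor remains is the usual method of regularity lemmas [18].

Let $\kappa\le\min\{1,\epsilon\}/10$ be a small constant, fixed at the end of the proof, and put

$$\theta=\Big(\frac{\kappa^4}{8m}\Big)^2,\qquad L=\Big\lceil\frac{\log m}{\kappa\theta}\Big\rceil.$$

A *mark* is a function $\mathcal X\to[-2,m/\kappa]$ whose values are multiples of $\kappa^3/4$. A *label* is a list of at most $L$ marks, and $\mathcal S$ is the finite set of labels. Let $\mathcal K$ be a finite set of channels from $\mathcal S\times\mathcal X$ to $\mathcal Y$ that approximates every such channel to within $\kappa$ in each row.

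A *cell* consists of a set $J$ of positions, labels $\mathbf s\in\mathcal S^J$ and a depth in $\{0,\dots,L\}$. Its *potential* is $|J|$ times the empirical conditional entropy of $\mathbf x_J$ given $\mathbf s$.

A *state* consists of a stack of disjoint cells, the symbols of $\mathbf x$ on these cells, output symbols $y_j$ at all other positions, and the distortion $b$ spent so far. Initially $b=0$, and there is one cell, which contains all positions and has empty labels and depth $0$.

For the top cell $(J,\mathbf s)$, write $N=|J|$. Let $q(x|s)$ be the conditional type of $\mathbf x_J$ given $\mathbf s$, and put $\mu_j=q(\cdot|s_j)$. There are three ways to change a state.

- *Copy:* Set $y_j=y_0(x_j)$ on $J$ and remove the cell.
- *Write* $(\tilde{\mathbf x},\mathbf y_J)\in\mathcal X^J\times\mathcal Y^J$: Set the output on $J$ to $\mathbf y_J$, add $\rho(\tilde{\mathbf x},\mathbf y_J)$ to $b$, and remove the cell.
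- *Split* along $J'\subset J$ with marks $(e_j)_{j\in J'}$: Replace the cell by $J'$, on top, and $J\setminus J'$, both one level deeper. Append $e_j$ to the label of each $j\in J'$.

We call $J'$ *balanced* if $\kappa N/2\le|J'|\le2\kappa N$. We call a marking *useful* if the split lowers the total potential by at least $\theta N$. Only balanced splits will be made, so every cell has at least $(\kappa/2)^Ln$ positions.

The algorithm has three mutually recursive procedures. Every call uses fresh coins.

**Test$(\tilde{\mathbf x})$:** For each $K\in\mathcal K$, draw $y_j\sim K(\cdot|s_j,\tilde x_j)$ independently on $J$, and call Solve on the state obtained by writing $(\tilde{\mathbf x},\mathbf y_J)$. Return any sequence found, and fail if all calls fail.

**Steer$(J')$:** Build a *candidate* $\tilde{\mathbf x}\in\mathcal X^J$ in $N$ steps, filling one position per step. At a given step, let $I$ be the set of unfilled positions. Let $F$ be the probability that Test fails when they are filled independently from the $\mu_j$. Let $F+\gamma_j(a)$ be the same probability when position $j\in I$ is set to $a$.

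1. Estimate each $F+\gamma_j(a)$ from $N^5$ independent calls to Test. Subtract the mean under $\mu_j$ to obtain $\hat\gamma_j$. Put $\lambda_j=-\min_a\hat\gamma_j(a)\ge0$.
2. Call *heavy* the $\lceil\kappa^2N\rceil$ positions of $I$ with the largest $\lambda_j$, breaking ties by index, or all of $I$ if it has fewer elements. Call the rest of $I$ *light*. Let $\lambda$ be the least $\lambda_j$ of a heavy position. For light $j$, put
$$c_j(a)=\min\{\hat\gamma_j(a)/\lambda,\ m/\kappa\}.$$
Put $c_j=0$ for all other $j\in J$, and for every $j$ if $\lambda=0$. Record the marking of $J'$ obtained by rounding each $c_j$ down to a mark.
3. Pick $j\in I$ uniformly. If $j$ is light, $j\notin J'$ and $\mu_j(x_j)\ge\kappa/m$, set $\tilde x_j=x_j$. Otherwise set $\tilde x_j$ to a minimizer of $\hat\gamma_j$.

**Solve:** If the stack is empty, return $\mathbf y$ provided that $\mathbf y\notin B$ and $b\le n(D+2\kappa)$, and fail otherwise. If the top cell has depth $L$, copy it and call Solve. In all other cases, make $n$ independent trials of the following form.

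1. Put each $j\in J$ in $J'$ independently with probability $\kappa$.
2. Run Steer$(J')$ independently $n$ times, obtaining $n$ candidates and $nN$ markings. End the trial if $J'$ is not balanced.
3. Call Test on every candidate that differs from $\mathbf x_J$ in at most $4\kappa N$ positions.
4. If some marking is useful, call Solve on the state obtained by splitting with the first such marking.

Return any sequence found in step 3 or 4 of a trial, and fail if there is none.

The algorithm of the theorem is Solve on the initial state. The cells form a binary tree of depth at most $L$, so the recursion depth is bounded independently of $n$. The running time is therefore polynomial. Any returned sequence lies outside $B$ and has $\rho(\mathbf x,\mathbf y)\le b+4\kappa n\le n(D+\epsilon)$.

Two features of the construction will be used: Test never reads $\mathbf x_J$, and, once $q$ is given, *Steer never reads $\mathbf x_{J'}$*.

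For a state whose top cell has depth less than $L$, let $f$ be the probability that Test fails on $\tilde{\mathbf x}\sim\prod_j\mu_j$. All $o(1)$ terms below are uniform over states and over $B$.

*Lemma 3.1:* If $f\le1/2$, then with probability $1-o(1)$ a trial has a balanced $J'$ and either succeeds in step 3 or produces a useful marking.

*Proof:* See Appendix I. ■

Call a state *hard* if Solve fails on it with probability at least $1/4$. Copying a cell of depth $L$ preserves hardness.

*Lemma 3.2:* Consider a hard state whose top cell has depth less than $L$.

(a) Suppose $f>1/2$, and let $K\in\mathcal K$. Draw $\tilde x_j\sim\mu_j$ and $y_j\sim K(\cdot|s_j,\tilde x_j)$ independently on $J$. Then writing $(\tilde{\mathbf x},\mathbf y_J)$ gives a hard state with probability at least $1/3$.

(b) Suppose $f\le1/2$. With probability $1-o(1)$, a trial has a balanced $J'$ and a useful marking, and the split state of step 4 is hard.

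*Proof:* In (a), Solve fails on the new state with probability at least $f$. If that state is hard with probability $p$, then $p+(1-p)/4>1/2$, so $p>1/3$.

In (b), all $n$ trials fail with probability at least $1/4$, so one trial succeeds with probability at most $(\ln4)/n$. A split state that is not hard leads to success with probability more than $3/4$. Now apply Lemma 3.1. ■

*Proof of Theorem 3.3:* Suppose that the conclusion fails for $\mathbf v$ and $A$. To each extension $P_{UX}$ satisfying (i), assign a channel $p(y|u,x)$ that has $\mathbb E\rho\le D$ and violates (ii). To every other extension, assign the channel $y=y_0(x)$. We construct a random sequence that lies in $B$ with high probability, and then show that $B$ is too small to hold it.

*Step 1: A walk through hard states.* Draw $\mathbf x$ uniformly from $A$. Give each position $j$ an address $(\alpha_{j,0},\dots,\alpha_{j,L-1})$ of independent Bernoulli$(\kappa)$ bits. Give each node of the binary tree of depth $L$ an independent random tape.

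Start from the initial state, which is hard. While the stack is nonempty, treat the top cell, of depth $d$, as follows.

- If $d=L$, copy it.
- If $d<L$ and $f>1/2$, choose some $K\in\mathcal K$ and write as in Lemma 3.2(a), conditioned on the new state being hard. The conditioning multiplies probabilities by at most $3$.
- If $d<L$ and $f\le1/2$, put $J'=\{j\in J:\alpha_{j,d}=1\}$. Make the $n$ runs of Steer with the tape of this node, and split with the first useful marking. Abort if the event of Lemma 3.2(b) does not occur.

The calls made inside Steer draw their subsets from the tape and do not use the addresses.

If each $K$ is chosen uniformly at random, then the address bits and the tape used at a split are independent of the past. By Lemma 3.2(b), the walk then aborts with probability $o(1)$. There are at most $2^L$ writes. Hence any other rule for choosing the channels, even one that looks at all addresses, multiplies the probability of each trajectory by at most $|\mathcal K|^{2^L}$. So the walk aborts with probability $o(1)$ under every rule.

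The initial potential is at most $n\log m$, so the sizes of the split cells sum to at most $n(\log m)/\theta$. A copied position has belonged to $L$ split cells. Therefore at most $\kappa n$ positions are copied.

*Step 2: The choice of channels.* Order the positions lexicographically by address, with $1$ before $0$ and ties broken by index. Every cell of the walk is an interval in this order, and the stack lists the cells in this order.

Fix a finite set $\mathcal N$ of distributions on $\mathcal X$ such that each distribution $p$ satisfies $p\le2^\kappa\bar p$ for some $\bar p\in\mathcal N$. Under the uniform law on $A$, let $p_j$ be the conditional law of the $j$-th symbol given the symbols after $j$, defined arbitrarily where the condition has probability zero. In the spirit of the inherently typical subsets of [16], put

$$u_j=(v_j,\bar p_j).$$

Thus $u_j$ depends on $\mathbf x$ only through the symbols after $j$. Let $P_{UX}$ be the joint type of $(\mathbf u,\mathbf x)$. Then

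$$\frac1{|A|}=\prod_jp_j(x_j)\le2^{\kappa n}\prod_j\bar p_j(x_j)\le2^{-n(H(X|U)-\kappa)}. \tag{4}$$

For a fixed type $P_{UX}$, the product $\prod_jP_{X|U}(x_j|u_j)$ is a distribution on $\mathcal X^n$. So at most $2^{nH(X|U)}$ sequences $\mathbf x$ yield that type. It follows that (i) holds with probability $1-o(1)$.

Let $p(y|u,x)$ be the channel assigned to $P_{UX}$. When a cell $J$ is to be written, let $P_J$ be the joint type of $(\mathbf u_J,\mathbf s,\mathbf x_J)$. Choose $K\in\mathcal K$ within $\kappa$, in each row that occurs, of

$$\sum_uP_J(u|s,x)\,p(y|u,x).$$

For $j\in J$, let $\nu_j(y)=\sum_x\mu_j(x)K(y|s_j,x)$. This is the law of $y_j$ before the conditioning.

At the end of a walk that does not abort, let $t_j$ and $s_j$ be the final cell and label of position $j$. Let $(T,S,U,X)$ have the joint type of $(t_j,s_j,u_j,x_j)_j$, and generate $Y$ from $(U,X)$ by $p(y|u,x)$.

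In a written cell, before the conditioning, the pairs $(\tilde x_j,y_j)$ are independent. The average law of $(s_j,\tilde x_j,y_j)$ over the cell is within $\kappa$ of the law of $(S,X,Y)$ given that value of $T$. Apply Chebyshev's inequality in each written cell, and use the uniform continuity of entropy and the bound on copied positions. With probability $1-o(1)$, we obtain that $b\le n(D+2\kappa)$, that the type of $\mathbf y$ is within $3\kappa$ of $P_Y$, and that

$$\prod_{j\text{ written}}\nu_j(y_j)\le2^{-n(H(Y|S,T)-\zeta(\kappa))}. \tag{5}$$

Here $\zeta$ depends only on $\mathcal Y$.

Call the walk *good* if it does not abort and satisfies (i) and these three conditions. The walk is good with probability $1-o(1)$. The final state of a good walk is hard and within the distortion budget, so its output $\mathbf y$ lies in $B$.

*Step 3: Counting.* Fix the addresses and the tapes. The *script* of a walk lists

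- which cells are split, written and copied;
- for each split, the conditional type $q$ and the index of the chosen marking;
- for each write, the new value of $b$;
- the joint law of $(T,S,U,X)$.

There are polynomially many scripts. A script determines $P_{UX}$, and hence the assigned channel.

Fix a script and a sequence $\mathbf y$. For any $\mathbf x\in\mathcal X^n$, we can replay the walk, taking all output symbols from $\mathbf y$ and the listed data from the script. In this replay, the labels of each cell depend on $\mathbf x$ only through the symbols after that cell. This follows by induction on the splits. The marks on $J'$ are computed from existing labels, from $\mathbf x_{J\setminus J'}$, and from the symbols of the cells lower in the stack, and all these symbols come after $J'$.

Consequently $\prod_jP_{X|UST}(x_j|u_j,s_j,t_j)$ is a distribution on $\mathcal X^n$. So at most $2^{nH(X|U,S,T)}$ sequences $\mathbf x$ are consistent with the script and $\mathbf y$.

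Given such an $\mathbf x$, the walk follows the script and outputs $\mathbf y$ with probability at most $3^{2^L}\prod_{j\text{ written}}\nu_j(y_j)$. By (4) and (5), the probability of a good walk with this script and this output is at most

$$3^{2^L}\,2^{-n\left(I(X;S,T|U)+H(Y|S,T)-\kappa-\zeta(\kappa)\right)}. \tag{6}$$

Since $(S,T)\leftrightarrow(U,X)\leftrightarrow Y$ is a Markov chain,

$$I(X;S,T|U)+H(Y|S,T)\ge I(Y;S,T|U)+H(Y|U,S,T)=H(Y|U).$$

The assigned channel violates (ii), so fewer than $2^{n(H(Y|U)-\epsilon)}$ sequences can be the output of a good walk with this script. Summing (6) over outputs and scripts gives

$$\Pr[\text{good}]\le n^{O(1)}\,2^{-n(\epsilon-\kappa-\zeta(\kappa))}.$$

Choose $\kappa$ so that $\kappa+\zeta(\kappa)<\epsilon$. The right side then tends to $0$, which contradicts Step 2 for all large $n$. ■

### C. Converse

For small $\epsilon>0$, let $C_\epsilon$ be the supremum of $\Psi(P_{UX},\Delta-\epsilon)$ over the laws with $H(X|U)\ge E-2\epsilon$ and $P_X$ within $\epsilon$ of $\mathcal P$.

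*Lemma 3.3:*

(a) If $V$ is a function of $U$, then $\Psi(P_{UX},D)\le\Psi(P_{VX},D)+I(U;X|V)$.

(b) On fixed alphabets, $\Psi$ is jointly upper semicontinuous wherever $\Delta>0$.

(c) $\limsup_{\epsilon\to0}C_\epsilon\le C$.

*Proof:* See Appendix II. ■

*The attacker.* Associate with every $\mathbf y\in\mathcal Y^n$ a set of $n^2$ independent decoder calls. Let $B$ be the set of those $\mathbf y$ for which at least one call returns $W$. The attacker implements an oracle for $B$ by making the calls when they are needed and remembering the answers. It runs the algorithm of Theorem 3.3 independently $n$ times on $\mathbf X(W)$, with $D=\Delta-\epsilon$. It outputs any sequence found, and otherwise a sequence of zero distortion.

With probability at least $1-|\mathcal Y|^n(1-n^{-1/2})^{n^2}$, every $\mathbf y\notin B$ is decoded as $W$ with probability at most $n^{-1/2}$. Hence

$$P_e^{(n)}\ge\Pr[\mathbf X(W)\text{ is not trapped}]-o(1). \tag{7}$$

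Note that $B$ and $\mathbf X(W)$ are independent given $(\mathcal C_U,W)$.

Give each $\mathbf y$ the weight $\omega(\mathbf y)=2^{-nH(P_{\mathbf y})}$, where $P_{\mathbf y}$ is its type. The total weight is at most $(n+1)^{|\mathcal Y|}$. A decoder call on a fixed $\mathbf y$ returns $W$ with probability at most $2^{-nR}$, so $\mathbb E\,\omega(B)\le n^2(n+1)^{|\mathcal Y|}2^{-nR}$. Thus, with probability $1-o(1)$,

$$\omega(B)\le2^{-n(R-\epsilon)}. \tag{8}$$

Suppose that (8) holds, and let $P_{UX}$ be any law supplied by Theorem 3.3. Property (ii) gives $\omega(B)\ge2^{-n(I(U;Y)+\zeta(\epsilon))}$ for every channel of distortion at most $\Delta-\epsilon$. Therefore

$$R\le\Psi(P_{UX},\Delta-\epsilon)+\zeta(\epsilon). \tag{9}$$

*Proof of the converse in Theorem 3.2:* Let $R>C$. By Lemma 3.3(c), we can choose $\epsilon<\min\{E,\Delta\}$ with $C_\epsilon+\zeta(\epsilon)<R$. When (8) holds, let $G$ be the set of trapped sequences whose type is within $\epsilon$ of $\mathcal P$. Otherwise let $G$ be empty.

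If $G$ contained at least $2^{n(E-\epsilon)}$ sequences of one type, then Theorem 3.3, with $\mathbf v$ constant, would give a law contradicting (9). Hence $|G|\le(n+1)^m2^{n(E-\epsilon)}$, and

$$nE\le H(\mathbf X(W)|\mathcal C_U,W,B)\le n(E-\epsilon)+O(\log n)+\Pr[\mathbf X(W)\notin G]\,n\log m.$$

Together with (7), this gives $\liminf P_e^{(n)}\ge\epsilon/\log m>0$. ■

*Proof of the converses in Theorem 3.1:* Denote the law of the code by $P^*$. For (a), let $R>\Psi(P^*,\Delta)$ and take $\mathbf v=\mathbf U(W)$.

Suppose that (8) holds, and that at least $2^{n(H(X|V)-\epsilon)}$ trapped sequences share a joint type $P_{VX}$ within $\epsilon$ of $P^*$. Theorem 3.3 then gives $U$ with $I(U;X|V)\le2\epsilon$. By Lemma 3.3(a) and (b), this contradicts (9) when $\epsilon$ is small.

Given $(\mathcal C_U,W,B)$, each sequence of joint type $P_{VX}$ equals $\mathbf X(W)$ with probability at most $2^{-nH(X|V)}$. So, under (8), the trapped sequences of each type within $\epsilon$ of $P^*$ have total probability at most $2^{-n\epsilon}$. The other types together have probability $o(1)$. By (7), $P_e^{(n)}\to1$. An informed attacker can run the same attack.

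For (b), the attacker uses a memoryless channel $p(y|x)$ with $\mathbb E\rho<\Delta$, which meets the constraint with probability $1-o(1)$. As in [1], Fano's inequality and $I(W;\mathbf Y|\mathcal C_U)\le nI(U;Y)$ give $R\le I(U;Y)$. Such channels approach $\Psi_0$, as is seen by mixing a minimizer with $y_0$. ■

### D. Binary Symmetric Case

Let $\mathcal X=\mathcal Y=\{0,1\}$, let $\rho$ be Hamming distortion, and let $\Delta=p_1$. Assume $0<p_1,p_2<1/2$. The *binary symmetric code* of [1] has uniform $X$, and $U$ is the output of a binary symmetric channel with crossover probability $p_2$.

*Theorem 3.4:* The binary symmetric code has capacity $1-h(p_1*p_2)$ against $o(n^2)$ queries. Against polynomial-time attackers its capacity is

$$1-h(\min\{p_1+p_2,\ 1/2\}). \tag{10}$$

No binary code satisfying (1) with $E=h(p_2)$ achieves a rate above (10) against polynomial-time attackers.

*Proof:* For the binary symmetric code, $\Pr[U\ne Y]\le p_1+p_2$ under every channel in (2). Under the Markov condition, $\Pr[U\ne Y]\le p_1*p_2$. Fano's inequality gives both lower bounds, and a binary symmetric channel attains $1-h(p_1*p_2)$.

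It remains to bound $\Psi$ by (10) for every $P_{UX}$ with $H(X|U)\ge h(p_2)$. Let $d_u\le1/2$ be the probability of the less likely value of $X$ given $U=u$. By concavity of $h$, we have $\bar d=\mathbb E\,d_U\ge p_2$. Put $t=\min\{1/2,\ p_1/(1-2\bar d)\}$, with $t=1/2$ if $\bar d=1/2$.

Given $U=u$, flip only the more likely value, so that $d_u$ rises to $d_u*t$. The distortion is $t(1-2\bar d)\le p_1$. By Mrs. Gerber's lemma [21], the increasing function $z\mapsto h(h^{-1}(z)*t)$ is convex. Hence

$$H(Y|U)=\mathbb E\,h(d_U*t)\ge h(p_2*t)\ge h(\min\{p_1+p_2,1/2\}). \tag{11}$$

Since $H(Y)\le1$, the bound follows. Theorems 3.1 and 3.2 complete the proof. ■

*Remark 3.2:* For $p_1=0.2$ and $p_2=0.3$, the formula of [1] gives about $0.042$ bits per symbol. Against polynomial-time attackers, no stateless scheme with the same equivocation achieves a positive rate.

*Remark 3.3:* Theorem 3.3 and (11) give an algorithmic form of Harper's theorem at the exponential scale. If $0<D<\beta<1/2$ and $|B|\le2^{nh(\beta)}$, then for large $n$ at most $2^{n(h(\beta-D)+\delta)}$ points of the cube are trapped, where $\delta\to0$ as $\epsilon\to0$.

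## IV. Conclusion

We determined the capacity of communication with asymmetric codebooks against polynomial-time oracle attacks, for finite alphabets and stateless decoders. In the capacity formula, polynomially many queries remove the Markov condition $U\leftrightarrow X\leftrightarrow Y$, exactly as disclosure of the hash value would. At a given equivocation, no secret or cryptographic hashing algorithm has a higher capacity than the best memoryless perturbations.

The attack is not practical, because its degree grows very quickly as the rate approaches capacity. Theorem 3.1(b) shows that $o(n^2)$ queries cannot suffice when $\Psi<\Psi_0$, but we have not determined the least sufficient degree. Decoders that remember past queries, and continuous alphabets, are not covered.

## Appendix I
## Proof of Lemma 3.1

Say that a step of Steer raises an *alarm* if

$$\sum_{j\in J\setminus J'}c_j(x_j)>\kappa^2N.$$

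Alarms are used only in the analysis. We show that some run raises an alarm or succeeds, and then that an alarm gives a useful marking.

*Alarm or success.* The set $J'$ is balanced with probability $1-o(1)$. Fix a balanced $J'$ and consider one run. At a given step, let $a_j$ be the symbol that would be placed at $j\in I$ if $j$ were picked. Then

- $\hat\gamma_j(a_j)\le-\lambda$ if $j$ is heavy;
- $\hat\gamma_j(a_j)\le0$ if $j$ is light and $j\in J'$;
- $\hat\gamma_j(a_j)\le\lambda c_j(x_j)$ if $j$ is light and $j\notin J'$.

To check the last line, note that $\hat\gamma_j\ge-\lambda$ and that $\hat\gamma_j$ has mean zero, so $\mu_j(a)\hat\gamma_j(a)\le\lambda$ for all $a$. If $\mu_j(x_j)\ge\kappa/m$, the truncation in $c_j(x_j)$ is therefore inactive. Otherwise $a_j$ is a minimizer, and $\hat\gamma_j(a_j)\le\min\{\hat\gamma_j(x_j),0\}\le\lambda c_j(x_j)$.

If light positions exist, there are at least $\kappa^2N$ heavy ones. So $\sum_{j\in I}\hat\gamma_j(a_j)\le0$ at every step without an alarm.

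For each $j$, we have $\mathbb E\max_a|\hat\gamma_j(a)-\gamma_j(a)|\le mN^{-5/2}$. The picked position is uniform on $I$, and picking $j$ changes $F$ by $\gamma_j(a_j)$. Hence the process $F$, stopped at the first alarm, increases in expectation by at most $mN^{-5/2}$ per step. It starts at $f\le1/2$ and is nonnegative. If there is no alarm, it ends at the failure probability of Test on the candidate. Therefore

$$\Pr[\text{no alarm, and Test fails on the candidate}\mid J']\le\tfrac12+mN^{-3/2}. \tag{I-1}$$

The candidate can differ from $\mathbf x_J$ at three kinds of positions. At most $2\kappa N$ positions lie in $J'$. At most $\kappa N$ have $\mu_j(x_j)<\kappa/m$, because $q$ is the conditional type of $\mathbf x_J$. The rest were heavy when picked. Their number is a sum of independent indicators with mean

$$\sum_{i=1}^N\min\{1,\lceil\kappa^2N\rceil/i\}\le\lceil\kappa^2N\rceil\,(1+2\ln(1/\kappa))\le0.6\kappa N+O(1).$$

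So the candidate passes the distance check of the trial with probability $1-o(1)$.

By (I-1), a run raises an alarm or leads to success in step 3 with probability at least $1/3$, for large $n$. The $n$ runs are independent given $J'$. Hence one of them does so with probability $1-o(1)$.

*An alarm gives a useful marking.* Now let $J'$ be random, and fix a run and a step. The functions $c_j$ vanish outside $I$. Up to this point, the run has not examined whether any $j\in I$ belongs to $J'$. Given the history of the run, these memberships are still independent Bernoulli$(\kappa)$ variables. By Hoeffding's inequality,

$$\sum_{j\in J'}c_j(x_j)\ge\kappa\sum_{j\in J}c_j(x_j)-N^{2/3} \tag{I-2}$$

except with probability $\exp(-\Omega(N^{1/3}))$. So (I-2) holds for all $nN$ steps of the trial with probability $1-o(1)$.

At an alarm, (I-2) gives $\sum_{j\in J'}c_j(x_j)\ge\kappa^3N/2$ for large $n$. Each $c_j$ has mean at most zero under $\mu_j$. The recorded marks therefore satisfy

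$$\sum_{j\in J'}e_j(x_j)\ge\frac{\kappa^3N}4,\qquad\sum_{j\in J'}\sum_a\mu_j(a)e_j(a)\le0. \tag{I-3}$$

For $j\in J\setminus J'$, let $e_j$ be a special symbol that evaluates to zero. Let $(S,M,X)$ have the joint type of $(s_j,e_j,x_j)_{j\in J}$. The split lowers the potential by exactly $N\,I(X;M|S)$.

The quantity $M(X)$ lies in an interval of length at most $2m/\kappa$. By (I-3), its expectations under $P_{SMX}$ and $P_{SM}P_{X|S}$ differ by at least $\kappa^3/4$. These two laws are thus at distance at least $\kappa^4/(8m)$, and Pinsker's inequality gives $I(X;M|S)\ge\theta$. □

## Appendix II
## Proof of Lemma 3.3

(a) Use a channel $p(y|v,x)$ that is optimal for $P_{VX}$. Then $I(U;Y)=I(V;Y)+I(U;Y|V)$, and $I(U;Y|V)\le I(U;X|V)$ by data processing.

(b) Mix an optimal channel with $y=y_0(x)$, giving the latter a small weight. The distortion is then strictly below $\Delta$, so the mixed channel is admissible at all nearby laws and distortion levels. The claim follows from the continuity of mutual information.

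(c) Fix $\delta>0$, and partition the distributions on $\mathcal X$ into finitely many convex sets of diameter at most $\delta$. Given $P_{UX}$, let $V$ indicate the set that contains $P_{X|U}(\cdot|U)$. Then $H(X|V)\ge H(X|U)$ and $I(U;X|V)\le\zeta(\delta)$. By (a), restricting the supremum in $C_\epsilon$ to the fixed alphabet of $V$ loses at most $\zeta(\delta)$. By (b) and compactness, the restricted supremum has upper limit at most $C$ as $\epsilon\to0$. Now let $\delta\to0$. □

## References

[1] Y. Altuğ, M. K. Mıhçak, O. Özyeşil and V. Monga, "Reliable communications with asymmetric codebooks: An information theoretic analysis of robust signal hashing," arXiv:0809.1910, 2008.

[2] F. Willems, T. Kalker, J. Goseling and J.-P. Linnartz, "On the capacity of a biometrical identification system," *Proc. IEEE ISIT*, 2003.

[3] E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

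[4] P. Moulin, "Statistical modeling and analysis of content identification," *Proc. Information Theory and Applications Workshop*, 2010.

[5] N. Merhav, "Universal decoding using a noisy codebook," arXiv:1609.00549, 2016.

[6] I. J. Cox and J.-P. Linnartz, "Public watermarks and resistance to tampering," *Proc. IEEE ICIP*, 1997.

[7] J.-P. Linnartz and M. van Dijk, "Analysis of the sensitivity attack against electronic watermarks in images," *Proc. Information Hiding*, 1998.

[8] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" *Proc. STOC*, 2013.

[9] S. Ahmadian, E. Cohen and U. Stemmer, "The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation," arXiv:2507.16345, 2025.

[10] E. Cohen and U. Stemmer, "No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches," arXiv:2610.25008, 2026.

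[11] E. Boyle, R. LaVigne and V. Vaikuntanathan, "Adversarially robust property-preserving hash functions," *Proc. ITCS*, 2019.

[12] S. Mahloujifar and M. Mahmoody, "Can adversarially robust learning leverage computational hardness?" arXiv:1810.01407, 2018.

[13] O. Etesami, S. Mahloujifar and M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," *Proc. SODA*, 2020.

[14] S. Beigi, O. Etesami, M. Mahmoody and A. Najafi, "New algorithmic directions in optimal transport and applications for product spaces," arXiv:2509.21502, 2025.

[15] L. H. Harper, "Optimal numberings and isoperimetric problems on graphs," *J. Combin. Theory*, vol. 1, 1966.

[16] R. Ahlswede, E.-h. Yang and Z. Zhang, "Identification via compressed data," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[17] R. Ahlswede and Z. Zhang, "Asymptotical isoperimetric problem," *Proc. IEEE Information Theory Workshop*, 1999.

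[18] L. Trevisan, M. Tulsiani and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *Proc. IEEE Conf. Computational Complexity*, 2009.

[19] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *Proc. STOC*, 2015.

[20] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[21] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
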